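\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cO{{\mathcal O}}
\def\cP{{\mathcal P}}
\def\cU{{\mathcal U}}
\def\bu{{\mathbf u}}
\def\idty{{\operatorname{Id}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spa}{\operatorname{span}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notations}[definition]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}

\begin{document}

\title{On the absence of resonance in recurrent neural networks with analytic saturating activations}
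\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the states that a Hopfield-type network $\dot x=-Dx+Wf(x)+Bu$ can reach with piecewise constant inputs whose switching times are prescribed. In linear networks, resonant switching times can destroy controllability. We prove that no time grid with enough steps causes a loss of dimension when the activations are analytic and saturate with suitably decaying derivatives, as do $\tanh$, the logistic function and the activation of MINDy brain models. For every diagonal $D$, every $W$, every $B$ of rank $k$ and every initial state, all inputs keep the state in an affine subspace, of some dimension $n$, that is translated along the free trajectory. On every grid with at least $n-k+1$ steps, inputs of arbitrarily small amplitude reach a set with nonempty interior in this subspace. This count cannot be lowered in general, and with one input, $m$ steps reach a set of dimension exactly $\min(m,n)$. If the activations are also odd, a network of $d$ nodes is locally controllable at the origin if and only if its drift preserves no proper linear subspace containing the image of $B$. In that case any grid with $d(d-k+1)$ steps allows exact transfers between all states near the origin. No spectral, small-time or genericity assumption is needed.
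\end{abstract}

\begin{IEEEkeywords}
Accessibility, Local Controllability, Recurrent Neural Networks, Sampled-Data Control, Neurostimulation.
\end{IEEEkeywords}

\section{Introduction}\label{s:intro}

\IEEEPARstart{A}{protocol} for transcranial direct current stimulation applies constant currents through a few electrodes on a fixed schedule. Network control theory asks which brain states such limited actuation can produce \cite{gu}. A natural nonlinear setting is the Hopfield-type network \cite{hopfield}
\begin{equation}\label{eq:node}
\dot x_i=-\alpha_ix_i+\sum_{j=1}^dW_{ij}f_j(x_j)+\sum_{j=1}^kB_{ij}u_j(t),
\end{equation}
for $1\le i\le d$. This class includes the MINDy models fitted to individual brain imaging data \cite{singh}.

Tamekue, Chen and Ching \cite{tcc} studied \eqref{eq:node} with constant inputs, and with step inputs having one nonzero step. Their explicit synthesis is accurate to second order in the length $\tau$ of the step. It assumes that a Jacobian of the drift has no eigenvalue in $(2\pi\mathrm i/\tau)\mathbb Z$. When $k$ nodes are actuated directly, they approximate the small-time reachable set by a $k$-dimensional affine subspace, and they ask about its structure and dimension for general input matrices. They also stress that in the linear case a resonance can make constant inputs useless, even under full actuation.

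This raises three questions. What can a given underactuated network reach over a given horizon? How many constant steps does it take? Which schedules must be avoided?

Earlier work treats parts of these questions. Accessibility and controllability of networks of the form $\dot x=\sigma(Ax+Bu)$ were studied in \cite{adp,ss97,sq}, and \cite{sq} also discusses an input-affine variant. Sufficient conditions for the reachable states to span the state space are given in \cite{dp}. Trajectory-dependent Gramians yield time-varying steering inputs for \eqref{eq:node} under nondegeneracy hypotheses \cite{tc25,yu}. These works do not prescribe the switching times. When the times are prescribed, controllability properties are known to persist under fast enough sampling \cite{ss82,bt}, or under eigenvalue conditions for linear and bilinear systems \cite{khn,sontag86}. We know of no earlier result for underactuated networks that covers all weights and all grids.

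We obtain the following results for real-analytic activations that saturate in the sense of Assumptions~\ref{ass}. Let $k$ be the rank of $B$.
\begin{enumerate}
\item[(i)] The set reachable from $x^0$ at time $T$ lies in a translate of a linear subspace $V(x^0)$ and has nonempty interior there (Theorem~\ref{thm:flat}). This part also covers softplus, swish and linear activations.
\item[(ii)] With $n=\dim V(x^0)$, step inputs on \emph{any} grid with at least $n-k+1$ steps already reach a set with nonempty interior in that translate (Theorem~\ref{thm:main}). Some networks need this many steps. This is our main result.
\item[(iii)] If the activations are also odd, any two states of $V(0)$ near the origin can be joined exactly by a small step input, on any grid with at least $n(n-k+1)$ steps, where $n=\dim V(0)$ (Theorem~\ref{thm:local}).
\end{enumerate}
When the decay rates are distinct and the activations are nonconstant, $V(x^0)$ can be read off the connectivity graph, whatever the values of the nonzero weights (Corollary~\ref{cor:graph}).

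The classical proof of accessibility \cite{krener} gains one dimension at a time by appending a short arc. On a prescribed grid there are no short arcs, and we use large amplitudes in their place. A large input can keep the stimulated nodes saturated throughout a step, except in a thin layer at its end. If the step adds no dimension, this layer shows that the nonlinear terms are tangent to the reachable set to infinite order in time. Analyticity extends the tangency to all times. It also carries the resulting rank bound from large inputs back to arbitrarily small ones.

Section~\ref{s:flat} sets up the model and proves (i). Section~\ref{s:grid} treats step inputs, first for decoupled nodes and then in general, and proves (ii) and (iii). Section~\ref{s:comments} examines the hypotheses, Section~\ref{s:examples} gives examples, and Section~\ref{s:conclusion} concludes. The technical proofs are in the appendices.

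\begin{notations}
A prime denotes a derivative or a Jacobian matrix, so the letter $D$ always means the decay matrix. The canonical basis of $\R^d$ is $e_1,\dots,e_d$, and $\dagger$ denotes the Moore--Penrose inverse. Analytic means real-analytic, submanifolds are embedded, and $T_qM$ is the tangent space of $M$ at $q$. We write $\langle s\rangle=1+|s|$. The constant $C$ may change from line to line.
\end{notations}

\section{Confinement of solutions}\label{s:flat}

Write \eqref{eq:node} as
\begin{equation}\label{eq:sys}
\dot x=N(x)+Bu(t),\qquad N(x)=-Dx+Wf(x),
\end{equation}
with $x(0)=x^0$, $D=\diag(\alpha_1,\dots,\alpha_d)$ and $f(x)=(f_1(x_1),\dots,f_d(x_d))^\top$. The real numbers $\alpha_i$ and the matrix $W$ are arbitrary. After discarding redundant inputs, $B\in\R^{d\times k}$ has rank $k\ge1$.

\begin{assumption}\label{ass}
We use two conditions on the activations.
\begin{enumerate}
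\item[(A1)] Each $f_i$ is analytic on $\R$, and $f_i''\in L^1(\R)$.
\item[(A2)] Each $f_i$ is analytic on $\R$, and there is $\delta\in(0,1)$ such that, for every $\nu\ge1$,
\[
|f_i^{(\nu)}(s)|\le C_\nu\langle s\rangle^{-\nu-\delta}\qquad\forall s\in\R.
\]
\end{enumerate}
Condition (A1) is assumed throughout. Condition (A2) is stronger and gives finite limits $f_i(\pm\infty)$. We call such activations \emph{saturating}.
\end{assumption}

The functions $\tanh$, $\arctan$, $\operatorname{erf}$ and the logistic function satisfy (A2). So does the MINDy activation
\[
\sqrt{a^2+(bs+1/2)^2}-\sqrt{a^2+(bs-1/2)^2},\qquad a,b\ne0,
\]
because it is an analytic function of $1/s$ near each of $\pm\infty$. Linear, softplus and swish activations satisfy (A1).

Under (A1), $f_i'$ has finite limits at $\pm\infty$, so $N$ is globally Lipschitz. We denote its flow by $\phi_t$. Solutions with a constant input depend analytically on time, the initial state and the input.

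\begin{definition}\label{def:V}
A linear subspace $V\subset\R^d$ is \emph{confining at $x^0$} if $\im B\subset V$ and
\begin{equation}\label{eq:confining}
N'(\phi_t(x^0)+v)V\subset V\qquad\forall t\in\R,\ v\in V.
\end{equation}
An intersection of such subspaces is confining. We denote the smallest one by $V(x^0)$.
\end{definition}

By analyticity it suffices to check \eqref{eq:confining} for small $|t|$. For linear activations, $V(x^0)$ is the Kalman subspace of $(-D+W,B)$. If $f(0)=0$, then $V(0)$ is the smallest subspace $V\supset\im B$ with $N(V)\subset V$.

\begin{lemma}\label{lem:confine}
Let $V$ be confining at $\bar x$. Let $x(\cdot)$ solve \eqref{eq:sys} on an interval with a locally integrable input, and suppose $x(\bar t)\in\bar x+V$. Then, on the whole interval, $x(t)\in\phi_{t-\bar t}(\bar x)+V$ and $V$ is confining at $x(t)$. In particular, $V(x(t))$ is constant along every controlled trajectory.
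\end{lemma}

\begin{proof}
Put $\gamma(t)=\phi_{t-\bar t}(\bar x)$. The difference $v=x-\gamma$ solves
\[
\dot v=\int_0^1N'(\gamma(t)+sv)v\,ds+Bu(t).
\]
By \eqref{eq:confining} this equation restricts to $V$, so uniqueness gives $v(t)\in V$. The same argument with zero input gives $\phi_s(x(t))\in\gamma(t+s)+V$ for all $s$. Hence $V$ is confining at $x(t)$. Taking $\bar x=x(\bar t)$ gives $V(x(t))\subset V(x(\bar t))$, and $t$ and $\bar t$ can be exchanged.
\end{proof}

The next result shows that the network has no curved invariant manifolds of the kind that could further restrict its motion. It is proved in Appendix~\ref{app:rigid}.

\begin{proposition}\label{pro:rigid}
Let $M\subset\R\times\R^d$ be a connected analytic submanifold and $K\subset\R^d$ a subspace such that
\begin{equation}\label{eq:tangent}
\big(1,-Dx+Wf(x+v)\big)\in T_{(t,x)}M
\end{equation}
for all $(t,x)\in M$ and $v\in K$. Set
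\[
U=\{w\in\R^d\mid(0,w)\in T_qM\text{ for all }q\in M\}.
\]
Then, for all $(t,x)\in M$ and $v\in U+K$,
\begin{equation}\label{eq:rigid}
N'(x+v)U\subset U,\qquad Wf'(x+v)K\subset U.
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:flat}
Assume (A1). Let $x^0\in\R^d$, $T>0$, and let $\cU\subset\R^k$ be open and nonempty. Every integrable input leads to a state
\[
x(T)\in\phi_T(x^0)+V(x^0).
\]
The states reached at time $T$ by step inputs with values in $\cU$ and free switching times form a set with nonempty interior in this affine subspace.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:confine}. For the second, we start as in \cite{krener}. Given $u^1,\dots,u^j\in\cU$, apply these values for durations $s_1,\dots,s_j>0$ with sum less than $T$. Consider the map sending the durations to the final pair (time, state). Choose $j$, the values and the durations so that its rank is as large as possible. The image of a small neighborhood of these durations is a connected analytic submanifold $M$.

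Each field $(1,N+Bu)$ with $u\in\cU$ is tangent to $M$, since otherwise appending a short arc would raise the rank. As $\cU$ is open, \eqref{eq:tangent} holds with $K=\{0\}$, and $\im B\subset U$.

Fix $(\bar t,\bar x)\in M$. Then $(\bar t+t,\phi_t(\bar x))\in M$ for small $|t|$, so $U$ is confining at $\bar x$ by Proposition~\ref{pro:rigid}. Thus $V(x^0)=V(\bar x)\subset U$, and $M$ contains $(\bar t,\bar x+w)$ for all small $w\in V(x^0)$. Continue to time $T$ with a fixed value in $\cU$. By Lemma~\ref{lem:confine}, this maps $\bar x+V(x^0)$ diffeomorphically onto $\phi_T(x^0)+V(x^0)$, which proves the claim.
\end{proof}

\section{Control of the neural networks on a prescribed time grid}\label{s:grid}

\begin{definition}
A \emph{grid with $m$ steps} is a sequence $0=t_0<t_1<\dots<t_m=T$. We identify $\bu=(u^1,\dots,u^m)\in\R^{km}$ with the input equal to $u^j$ on $(t_{j-1},t_j]$. For a fixed $x^0$ and $1\le j\le m$, set
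\[
E_j(u^1,\dots,u^j)=x(t_j),\qquad r_j=\max_{\R^{kj}}\operatorname{rank}E_j'.
\]
We call $r_j$ the \emph{dimension} of the set reachable in $j$ steps.
\end{definition}

The map $E_j$ is analytic. Its rank therefore equals $r_j$ outside a proper analytic subset of $\R^{kj}$, which is closed and has measure zero.

\subsection{The case of decoupled nodes}

Let $\Pi_\alpha$ be the coordinate projection onto the nodes with $\alpha_i=\alpha$. The Kalman subspace of $(D,B)$ is
\[
V_0=\sum_{\nu\ge0}D^\nu\im B=\bigoplus_\alpha\Pi_\alpha\im B.
\]
When $W=0$ we have $E_m(\bu)=e^{-TD}x^0+L_m\bu$, where
\[
L_m\bu=\sum_{j=1}^m\int_{t_{j-1}}^{t_j}e^{-(T-t)D}Bu^j\,dt\in V_0.
\]
Since $D$ has real spectrum, this system has no resonance. We need the following count, proved in Appendix~\ref{app:linear}.

\begin{proposition}\label{pro:linear}
On every grid with $m$ steps,
\[
\dim\im L_m\ge\min(\dim V_0,\,k+m-1).
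\]
\end{proposition}

Under (A2), $E_m-L_m$ is bounded on $\R^{km}$ for every $W$. A classical fixed point argument (cf.\ \cite{lukes}) then settles global step controllability.

\begin{corollary}\label{cor:global}
Assume (A2). If $V_0=\R^d$, any state can be steered exactly to any other on every grid with at least $d-k+1$ steps. If $V_0\ne\R^d$, then for every $x^0$ and $T$ some states are reached at time $T$ by no input.
\end{corollary}

\begin{proof}
In the first case $L_m$ is onto, so $E_m\circ L_m^\dagger$ is the identity plus a bounded continuous map. It is onto by Brouwer's theorem. In the second case $x(T)$ stays within a bounded distance of $V_0$, whatever the input.
\end{proof}

When $k<d$ nodes are actuated directly, $V_0=\im B$. All other directions must then be reached through the nonlinear coupling.

\subsection{The case of saturating activation functions}

The key fact is that a single step which adds no dimension produces an invariant manifold in continuous time. Its proof occupies Appendix~\ref{app:key}.

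\begin{proposition}\label{pro:key}
Assume (A2), and suppose $r_{j+1}=r_j$ for some $1\le j<m$. Let $\bar\bu\in\R^{kj}$ be a point where $E_j$ has rank $r_j$, and put $\bar x=E_j(\bar\bu)$. Then there is a connected analytic submanifold $M\subset\R\times\R^d$ through $(0,\bar x)$ such that
\begin{enumerate}
\item[(i)] condition \eqref{eq:tangent} holds with $K=V_0$;
\item[(ii)] if $(0,w)\in T_{(0,\bar x)}M$, then $w\in\im E_j'(\bar\bu)$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Assume (A2). Let $x^0\in\R^d$ and $n=\dim V(x^0)$. On every grid with $m$ steps,
\begin{equation}\label{eq:main}
\min(n,\,k+m-1)\le r_m\le\min(n,\,km).
\end{equation}
In particular, if $m\ge n-k+1$, then
\[
E_m:\R^{km}\to\phi_T(x^0)+V(x^0)
\]
is a submersion outside a proper analytic subset. In that case, for every nonempty open $\cU\subset\R^k$, the interior of $E_m(\cU^m)$ in $\phi_T(x^0)+V(x^0)$ is dense in $E_m(\cU^m)$.
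\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:confine}, and the last two claims follow from \eqref{eq:main} by analyticity. We prove the lower bound.

The map $L_1$ is injective, so $L_1^\dagger E_1$ is the identity of $\R^k$ plus a bounded map. It is onto, and Sard's theorem gives $r_1=k$. Each step with a fixed input is a diffeomorphism, so $r_{j+1}\ge r_j$. If all these inequalities are strict, then $r_m\ge k+m-1$.

Otherwise, take $j$, $\bar\bu$, $\bar x$ and $M$ as in Proposition~\ref{pro:key}. Let $U$ be as in Proposition~\ref{pro:rigid}, and put $\widetilde V=U+V_0$. The field $(1,N)$ is tangent to $M$, so $(t,\phi_t(\bar x))\in M$ for small $|t|$. By \eqref{eq:rigid} and analyticity in $t$,
\begin{equation}\label{eq:UV}
N'(x)U\subset U,\qquad Wf'(x)V_0\subset U
\end{equation}
for all $t\in\R$ and $x\in\phi_t(\bar x)+\widetilde V$. Since $DV_0\subset V_0$, the space $\widetilde V$ is confining at $\bar x$.

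Let $x(\cdot)$ be the trajectory of $\bu=(\bar\bu,0,\dots,0)$. Lemma~\ref{lem:confine} shows that $V(x^0)\subset\widetilde V$ and that \eqref{eq:UV} holds at $x(t)$ for all $t\in[0,T]$.

For a step input $\mathbf w$, we have $E_m'(\bu)\mathbf w=z(T)$ and $L_m\mathbf w=z_0(T)$, where $z(0)=z_0(0)=0$ and
\[
\dot z=N'(x(t))z+B\mathbf w(t),\qquad\dot z_0=-Dz_0+B\mathbf w(t).
\]
Here $z_0(t)\in V_0$, and
\[
\frac d{dt}(z-z_0)=N'(x(t))(z-z_0)+Wf'(x(t))z_0.
\]
Thus $z(T)-z_0(T)\in U$ by \eqref{eq:UV}.

Moreover $U\subset\im E_j'(\bar\bu)$ by Proposition~\ref{pro:key}(ii), and the linearized flow from $t_j$ to $T$ maps $U$ onto itself. Hence $U\subset\im E_m'(\bu)$, and
\[
\im E_m'(\bu)=U+\im L_m.
\]
By Proposition~\ref{pro:linear}, either $\dim\im L_m\ge k+m-1$, or $\im L_m=V_0$ and then $r_m\ge\dim\widetilde V\ge n$.
\end{proof}

\begin{corollary}\label{cor:single}
Assume (A2). For every initial state and horizon, constant inputs reach a set of dimension exactly $k$. If $k=1$, every grid with $m$ steps gives a reachable set of dimension exactly $\min(m,n)$.
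\end{corollary}

\begin{remark}
The lower bound in \eqref{eq:main} is attained for all $k\le n$ and all $m$. Take $d=n$, $f_i=\tanh$ and $B=[e_1\ \cdots\ e_k]$. Let $W_{i+1,i}=1$ for $k\le i<d$, with all other weights zero. Definition~\ref{def:V} gives $V(x^0)=\R^d$. Nodes $k,\dots,d$ depend only on the last input channel, so $r_m\le k-1+m$.
\end{remark}

\subsection{Exact steering near the resting state}

Theorem~\ref{thm:main} gives exact local steering around almost every step input, but the zero input may be exceptional. For odd activations we can steer around the origin itself, however degenerate the linearization is. With free switching times, the passage from accessibility to local controllability for odd systems is due to Brunovsk\'y \cite{brunovsky}. On a fixed grid we use a degree argument. Concatenating blocks of steps makes the zero set of $E_m$ small, much as convolution improves the fibers of an algebraic map in \cite{gh}.

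\begin{theorem}\label{thm:local}
Assume (A2) and that every $f_i$ is odd. Let $V=V(0)$ and $n=\dim V$. For every grid with $m\ge n(n-k+1)$ steps and every $\rho>0$, there is a neighborhood of $0$ in $V$ in which any $x^0$ can be steered exactly to any $x^1$ by a step input on that grid with $|\bu|<\rho$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:confine}, the system restricts to $V$. Split the grid into $n$ consecutive blocks of at least $n-k+1$ steps, and write $\bu=(\bu_1,\dots,\bu_n)$ accordingly. Let $F_l(x,\bu_l)\in V$ be the state at the end of block $l$ when it starts from $x\in V$. Let $\Delta_l(x,\bu_l)$ be the sum of the squares of the $n\times n$ minors of $\partial_{\bu_l}F_l$.

By Theorem~\ref{thm:main}, $\Delta_l(0,\cdot)\not\equiv0$. Hence there is $\varepsilon>0$ such that $\Delta_l(x,\cdot)\not\equiv0$ for all $l$ and all $x\in V$ with $|x|<\varepsilon$. Choose an open cube $\Omega\subset\{|\bu|<\rho\}$, centered at $0$, whose inputs keep the trajectory from the origin in $\{|x|<\varepsilon\}$.

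Put $p=km$, and let $E_m$ be the endpoint map from the origin. Let $\Sigma\subset\Omega$ be the set of inputs along whose trajectory $\Delta_1,\dots,\Delta_n$ all vanish. Given $\bu_1,\dots,\bu_{l-1}$, the $l$-th condition confines $\bu_l$ to a proper analytic subset. The sets in this proof are bounded and subanalytic, so the fiber dimension formula applies to them \cite{vdd}. It gives $\dim\Sigma\le p-n$.

On $\Omega\setminus\Sigma$, some block is a submersion in its input and the later blocks are diffeomorphisms of $V$. Thus $E_m$ is a submersion there. It follows that $Z=\Omega\cap E_m^{-1}(0)$ has dimension at most $p-n$. We can therefore choose $\varrho>0$ such that $\Omega$ contains the closed ball of radius $\varrho$, and $Z_\varrho=Z\cap\{|\bu|=\varrho\}$ is empty or has dimension at most $p-n-1$.

The $n$-dimensional subspaces of $\R^p$ through a given nonzero vector form a family of dimension $(n-1)(p-n)$. Those meeting $Z_\varrho$, if any, thus form a set of dimension at most $n(p-n)-1$. The Grassmannian has dimension $n(p-n)$, so some $n$-dimensional subspace $\mathcal L$ misses $Z_\varrho$.

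On the ball of radius $\varrho$ in $\mathcal L$, the map $E_m$ is odd and has no zero on the boundary. By Borsuk's theorem \cite[Theorem~4.1]{deimling}, its degree at $0$ is odd. The degree is unchanged if we start from a small $x^0\in V$ and subtract a small $x^1\in V$. The resulting map has a zero, which is the required input.
\end{proof}

Together with Lemma~\ref{lem:confine}, this gives a nonlinear Kalman criterion.

\begin{corollary}\label{cor:kalman}
Assume (A2) and that every $f_i$ is odd. The following are equivalent.
\begin{enumerate}
\item[(i)] No proper linear subspace containing $\im B$ is mapped into itself by $N$.
\item[(ii)] The set reachable from the origin with integrable inputs has nonempty interior in $\R^d$.
\item[(iii)] For every grid with at least $d(d-k+1)$ steps and every positive amplitude bound, any two states close enough to the origin are joined by a step input on that grid obeying the bound.
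\end{enumerate}
\end{corollary}

\subsection{Reachability from the connectivity graph}

Let $S$ be the set of \emph{stimulated} nodes, that is, the indices of the nonzero rows of $B$. Draw an edge $j\to i$ when $W_{ij}\neq0$. Let $\overline S$ consist of $S$ and all nodes reached from $S$ by a directed path.

\begin{corollary}\label{cor:graph}
Assume (A2), that no $f_i$ is constant, and that the $\alpha_i$ are pairwise distinct. Then
\[
V(x^0)=\spa\{e_i\mid i\in\overline S\}\qquad\forall x^0\in\R^d.
\]
If the $f_i$ are also odd, the properties in Corollary~\ref{cor:kalman} hold if and only if $\overline S$ contains every node.
\end{corollary}

\begin{proof}
The stated span is confining. Conversely, let $V$ be confining at $x^0$. For $w\in V$, the vector $N'(x^0+sw)w\in V$ tends to $-Dw$ as $s\to\infty$. So $V$ is $D$-invariant, hence a coordinate subspace, and it contains $e_i$ for $i\in S$. If $e_j\in V$, then $f_j'(x_j^0+s)We_j\in V$ for all $s$. Thus $We_j\in V$, and $e_i\in V$ whenever $W_{ij}\neq0$.
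\end{proof}

\section{Comments on the main results}\label{s:comments}

\emph{Saturation cannot be omitted from Theorem~\ref{thm:main}.} Let
\begin{equation}\label{eq:rotation}
A=\begin{bmatrix}0&-2\pi\\2\pi&0\end{bmatrix},\qquad t_j=j.
\end{equation}
Then $\int_0^1e^{tA}dt=0$, which is the linear resonance discussed in \cite{tcc}. The same resonance occurs with softplus, since $f_i(s)=\log(1+e^s)$ satisfies $f_i(s)-f_i(-s)=s$. Take $d=4$, $D=\idty$ and
\[
W=\begin{bmatrix}\idty+A&-\idty-A\\-\idty-A&\idty+A\end{bmatrix},\quad B=(1,0,-1,0)^\top.
\]
Trajectories from the origin have the form $(y,-y)$, with $\dot y=Ay+e_1u$. Here $n=2$, yet $E_m\equiv0$ for every $m$.

\emph{Analyticity and bounded derivatives do not suffice for Theorem~\ref{thm:flat}.} Take $d=4$, $D=W=\idty$, $B=(1,1,1,1)^\top$ and $f_i(s)=s+\sin s$, which violates (A1). Then $\dot x_i=\sin x_i+u$. If the numbers $\cos x_i^0$ are distinct, the vectors $N'(x^0)^\nu B$ span $\R^4$, so $V(x^0)=\R^4$. However, the cross-ratio of the four points $\exp(\mathrm ix_i)$ is conserved (cf.\ \cite{ws}), and the reachable set has empty interior.

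\emph{Oddness cannot be omitted from Theorem~\ref{thm:local}.} The network
\[
\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+\frac{x_1^2}{1+x_1^2}
\]
satisfies (A2) and has $V(0)=\R^2$. Every trajectory from the origin has $x_2\ge0$.

Finally, Theorem~\ref{thm:main} gives a way to find $V(x^0)$ under (A2). For $m\ge d-k+1$, it equals $\im E_m'(\bu)$ for almost every $\bu$. In exact arithmetic, the variational equation along one random step input therefore determines it.

\section{Examples}\label{s:examples}

\subsection{A network with a resonant linearization}

Let $d=2$, $f_i=\tanh$, $D=\idty$, $W=\idty+A$ and $B=e_1$, with $A$ and the grid as in \eqref{eq:rotation}. At $x^0=0$ the spectral condition of \cite{tcc} fails, and $E_m'(0)=0$ for every $m$. Nevertheless $V(0)=\R^2$. Two steps reach a set with nonempty interior by Theorem~\ref{thm:main}. Four steps join any two states near the origin by Theorem~\ref{thm:local}.

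\subsection{Random networks with one actuated node}

Let $f_i=\tanh$, $D=\idty$ and $B=e_1$. Suppose that $W$ is invertible and that the entries of $w=We_1$ are nonzero with distinct absolute values. This holds almost surely for the Gaussian matrices in the underactuated experiment of \cite{tcc}.

Every confining subspace contains $w$, and hence $Wf'(x^0+sw)w$ for all $s$. The components of $f'(x^0+sw)w$ decay at distinct exponential rates, so these vectors span $\R^d$. Thus $V(x^0)=\R^d$ for every $x^0$. A grid gives a reachable set with nonempty interior if and only if it has at least $d$ steps.

\subsection{MINDy models}

The MINDy activation is odd and saturating. Consider such a model with distinct decay rates and a strongly connected graph, stimulated through any nonzero $B\in\R^{d\times1}$. By Corollary~\ref{cor:graph}, any grid with $d$ steps gives a reachable set with nonempty interior, from every state. Any grid with $d^2$ steps gives exact local controllability at the origin.

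\section{Concluding remarks and perspectives}\label{s:conclusion}

For analytic saturating activations, step inputs on any grid with $n-k+1$ steps reach a set of the same dimension $n$ as arbitrary inputs do. For odd activations of this class, invariant linear subspaces are the only obstruction to local controllability at the origin.

These results are qualitative. They do not bound the size of the reachable neighborhoods or the conditioning of $E_m'$, both of which matter for stimulation protocols. We also do not know whether the count $n(n-k+1)$ in Theorem~\ref{thm:local} can be made linear in $n$.

\appendices

\section{Proof of Proposition~\ref{pro:rigid}}\label{app:rigid}

Linear independence of shifted and dilated activations is a standard tool for recurrent networks \cite{as93,adp}. Our assumptions allow linear relations among these functions. The next lemma shows that such relations cannot couple shifts that move relative to each other.

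\begin{lemma}\label{lem:separate}
Let $Q$ be a connected analytic manifold. For $i$ in a finite set, let $c_i,\theta_i:Q\to\R$ be analytic and let $h_i\in L^1(\R)$ be continuous. Call two indices equivalent if the difference of their phases $\theta_i$ is constant. If
\[
\sum_ic_i(q)h_i(\theta_i(q)+s)=0\qquad\forall q\in Q,\ s\in\R,
\]
then the sum over each equivalence class vanishes identically.
\end{lemma}

\begin{proof}
We may assume $\dim Q\ge1$. After translating the $h_i$, each class $I$ has a single phase $\theta_I$. Fix a relatively compact coordinate ball $Q_0$. By analyticity, the span of the $c_i$ has a basis $(\psi_l)$ that is orthonormal in $L^2(Q_0)$. The sum over $I$ can be written as $\sum_l\psi_l(q)h_{I,l}(\theta_I(q)+s)$, with $h_{I,l}$ continuous and integrable. The Fourier transform in $s$ gives
\[
\sum_{I,l}\widehat h_{I,l}(\sigma)\,\psi_l(q)e^{\mathrm i\sigma\theta_I(q)}=0.
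\]

Consider the Gram matrix of the functions $\psi_le^{\mathrm i\sigma\theta_I}$ in $L^2(Q_0)$. It is analytic in $\sigma$. For $I\ne J$, the function $\theta_I-\theta_J$ is analytic and nonconstant, so its critical set is null. It therefore pushes absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, the Gram matrix tends to the identity as $\sigma\to\infty$.

The Gram matrix is thus invertible outside a discrete set. There every $\widehat h_{I,l}$ vanishes, so every $h_{I,l}$ is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rigid}]
Let $q=(t,x)\in M$. Small translations by $\{0\}\times U$ preserve $M$ near $q$ and preserve its tangent spaces. Hence
\[
\big(1,-D(x+v_1)+Wf(x+v_1+v_2)\big)\in T_qM
\]
for all $v_2\in K$ and all small $v_1\in U$. By analyticity this holds for all $v_1\in U$.

Fix either $w\in U$ and $J(x)=N'(x)w$, or $w\in K$ and $J(x)=Wf'(x)w$. Fix also $v\in U+K$, and write $y(q)=x+v$. Differentiating in $v_1$ or $v_2$ gives
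\[
\big(0,J(y(q)+sw)\big)\in T_qM\qquad\forall q\in M,\ s\in\R.
\]

Let $Q\subset M$ be a connected open set on which $M$ is defined by analytic equations with independent differentials. Let the row vector $p(q)$ be the $x$-differential of any one of them. Then $p(q)J(y(q)+sw)=0$, and differentiation in $s$ yields
\begin{equation}\label{eq:relation}
\sum_{i:\,w_i\ne0}\big(p(q)We_i\big)w_i^2f_i''\big(w_i(\theta_i(q)+s)\big)=0,
\end{equation}
where $\theta_i=y_i/w_i$. By Lemma~\ref{lem:separate}, the sum over each class vanishes.

Let $\tilde q\in Q$. Within one class, replacing $\theta_i(q)$ by $\theta_i(\tilde q)$ only shifts $s$. So \eqref{eq:relation} remains true after this replacement, with $p(q)$ unchanged. Hence $s\mapsto p(q)J(y(\tilde q)+sw)$ is constant. Its limit as $s\to\infty$ does not depend on $\tilde q$, because each $f_i'$ has limits at $\pm\infty$. For $\tilde q=q$ that limit is zero.

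We conclude that $(0,J(y(\tilde q)))\in T_qM$ for all $q\in Q$, and then for all $q\in M$ by analytic continuation. Thus $J(y(\tilde q))\in U$. Such sets $Q$ cover $M$, which proves \eqref{eq:rigid}.
\end{proof}

\section{Proof of Proposition~\ref{pro:linear}}\label{app:linear}

The argument is a vector-valued form of a dimension bound for products of linear codes; see \cite{mz}.

\begin{proof}
Let $\cC$ be the span of the $m$ functions $\alpha\mapsto\int_{t_{j-1}}^{t_j}e^{-\alpha(T-t)}dt$. A nontrivial combination of $m$ distinct real exponentials has at most $m-1$ zeros, so it cannot have zero integral on all $m$ steps. Therefore $\cC$ interpolates arbitrary values at any $m$ or fewer distinct points.

For a subspace $\cB\subset\R^d$, put
\[
\cC\cB=\spa\{c(D)b\mid c\in\cC,\ b\in\cB\},\quad\widehat\cB=\bigoplus_\alpha\Pi_\alpha\cB.
\]
Call $\alpha$ active if $\Pi_\alpha\cB\neq\{0\}$. We claim that
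\begin{equation}\label{eq:product}
\dim\cC\cB\ge\min(\dim\widehat\cB,\,\dim\cB+m-1)
\end{equation}
for every $m\ge1$ and every function space $\cC$ that interpolates at any $m$ or fewer active points. The case $\cB=\im B$ is the proposition.

We induct on the number of active points, the case of none being trivial. If $m=1$, some $c\in\cC$ vanishes at no active point, and $c(D)$ is injective on $\cB$. Let $m\ge2$ and let $\alpha$ be active. Set $\cP=\Pi_\alpha\cB$ and $\cB_1=(\idty-\Pi_\alpha)\cB$.

If $\cP\subset\cB$, then $\cB=\cP\oplus\cB_1$ and $\cC\cB=\cP\oplus\cC\cB_1$. The induction hypothesis gives \eqref{eq:product}.

Otherwise $\dim\cP+\dim\cB_1\ge\dim\cB+1$. The projection $\Pi_\alpha$ maps $\cC\cB$ onto $\cP$. Its kernel in $\cC\cB$ contains $\cC_0\cB_1$, where $\cC_0=\{c\in\cC\mid c(\alpha)=0\}$ interpolates at any $m-1$ or fewer of the remaining active points. By induction,
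\[
\dim\cC\cB\ge\dim\cP+\min(\dim\widehat{\cB_1},\,\dim\cB_1+m-2),
\]
which again gives \eqref{eq:product}.
\end{proof}

\section{Proof of Proposition~\ref{pro:key}}\label{app:key}

Steps 1 and 2 below produce a two-parameter family of curves that start and end on the reachable manifold. Steps 3 and 4 show that the vector fields generating these curves are tangent to it. Step 3 follows an idea from integral geometry: curves almost parallel to a boundary determine Taylor coefficients there, and these determine analytic data (see, e.g., \cite{lsu}).

\begin{proof}
By the constant rank theorem, $\bar\bu$ has an open neighborhood $\Omega$ such that $X=E_j(\Omega)$ is a connected analytic submanifold, with tangent space $\im E_j'(\bu)$ at $E_j(\bu)$. We may assume that $X=\{y^\perp=0\}$ in an analytic chart $(y^\parallel,y^\perp)$ whose range is a product of balls. If $X$ is open in $\R^d$, take $M=\R\times X$. Assume from now on that it is not.

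Let $\tau=t_{j+1}-t_j$. For $c\in\im B$, let $F(x,c)$ be the solution at time $\tau$ of $\dot x=N(x)+c$ starting from $x$. Let $\Phi(t)$ be the fundamental matrix of its variational equation. For $b\in\im B$, put
\[
Y(x,c)b=(\partial_xF)^{-1}(\partial_cF)b=\int_0^\tau\Phi(t)^{-1}b\,dt.
\]
Since $E_{j+1}(\bu,u)=F(E_j(\bu),Bu)$ and $r_{j+1}=r_j$,
\begin{equation}\label{eq:Y}
Y(x,c)b\in T_xX\qquad\forall x\in X,\ b,c\in\im B.
\end{equation}
Fix $b\in\im B$ with $b_i\ne0$ for every stimulated node $i\in S$. Necessarily $b_i=0$ for $i\notin S$.

\smallskip
\emph{Step 1: a constant tangent direction.} Let
\[
\beta(t)=\int_0^{\tau-t}e^{sD}b\,ds,\qquad\beta^0=\beta(0).
\]
Then $\dot\beta=-D\beta-b$ and $\beta(\tau)=0$. Integrating the derivative of $\Phi^{-1}\beta$ gives
\[
Y(x,c)b=\beta^0-\int_0^\tau\Phi(t)^{-1}Wf'(x(t))\beta(t)\,dt.
\]
Take $c=Rb$ and let $R\to\infty$. As $f$ is bounded, $x(t)=R\int_0^te^{-sD}b\,ds+\cO(1)$. Hence $|x_i(t)|\to\infty$ for $i\in S$ and $t>0$. The vector $\beta(t)$ is supported on $S$, and $\Phi^{-1}$ is bounded uniformly in $R$. By dominated convergence the integral tends to zero.

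Thus $\beta^0\in T_xX$ for every $x\in X$. Small translations along $\beta^0$ then preserve $X$ locally, together with its tangent spaces. By \eqref{eq:Y} and analyticity in $s$,
\begin{equation}\label{eq:Yext}
Y(x+s\beta^0,c)b\in T_xX
\end{equation}
for all $x\in X$, $c\in\im B$ and $s\in\R$.

\smallskip
\emph{Step 2: curves with both ends on $X$.} Freeze the stimulated nodes by setting
\[
f_i^+=\begin{cases}\lim_{s\to+\infty}f_i(sb_i)&\text{if }i\in S,\\ f_i&\text{if }i\notin S.\end{cases}
\]
Put $g=f-f^+$, and let $\phi_t^+$ be the flow of $N^+(x)=-Dx+Wf^+(x)$. Define the analytic vector fields
\begin{equation}\label{eq:G}
G_\alpha(t,y,\xi)=(\phi_t^+)'(y)^{-1}W\Pi_\alpha\,g\big(\phi_t^+(y)+\xi b\big).
\end{equation}
Our aim is to show that each $G_\alpha(t,\cdot,\xi)$ is tangent to $X$. By (A2), for $(t,y)$ in a compact set and $\xi$ bounded below,
\begin{equation}\label{eq:symbol}
|\partial_{t,y}^\mu\partial_\xi^\nu G_\alpha|\le C_{\mu,\nu}\langle\xi\rangle^{-\nu-\delta}
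\end{equation}
for every multi-index $\mu$ and every $\nu\ge0$.

For $a\in\R$ and $R\ge1$, let $x(\cdot)$ solve $\dot x=N(x)-Rb$ with $x(0)=y+(a+R)\beta^0$. Put
\[
z(t)=x(t)-ae^{-tD}\beta^0-R\beta(t).
\]
Then $z(0)=y$ and $x_i=z_i+b_i\xi_{\alpha_i}(t)$, where
\[
\xi_\alpha(t)=ae^{-\alpha t}\kappa_\alpha(\tau)+R\kappa_\alpha(\tau-t)
\]
and $\kappa_\alpha(s)=\int_0^se^{\alpha r}dr$. Also
\[
\dot z=-Dz+Wf(x)=N^+(z)+Wg(x).
\]
We apply nonlinear variation of constants, as in \cite{tcc}, but relative to the frozen flow. The curve $\zeta(t)=\phi_{-t}^+(z(t))$ solves
\begin{equation}\label{eq:zeta}
\dot\zeta=\sum_\alpha G_\alpha\big(t,\zeta,\xi_\alpha(t)\big),\qquad\zeta(0)=y.
\end{equation}
Its endpoint $\zeta(\tau)$ is
\[
H_R(y)=\phi_{-\tau}^+\Big(F\big(y+(a+R)\beta^0,-Rb\big)-ae^{-\tau D}\beta^0\Big).
\]
Differentiation gives $\partial_RH_R(y)=H_R'(y)A_R(y)$, where
\[
A_R(y)=\beta^0-Y\big(y+(a+R)\beta^0,-Rb\big)b.
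\]
By \eqref{eq:Yext}, the vector field $A_R$ is tangent to $X$.

The following estimates are uniform for $y$ and $a$ in compact sets, $R\ge1$ and $t\in[0,\tau]$. Set
\[
\omega(t)=1+R(\tau-t),\quad\text{so that}\quad\int_0^\tau\omega^{-\delta}dt\le CR^{-\delta}.
\]
The curve $\zeta$ stays bounded because $f$ is bounded. Each $\xi_\alpha(t)$ is bounded below and satisfies $\omega(t)\le C\langle\xi_\alpha(t)\rangle$. Moreover $|\partial_R\xi_\alpha(t)|\le C\omega(t)/R$. From \eqref{eq:symbol}, \eqref{eq:zeta} and the variational equations of \eqref{eq:zeta}, we obtain
\begin{equation}\label{eq:small}
|\zeta(t)-y|\le CR^{-\delta},\qquad|A_R(y)|\le CR^{-1-\delta}.
\end{equation}

Now let $y\in X$ and let $R$ be large. Solve $d\gamma/dr=-A_r(\gamma)$ for $r\ge R$, with $\gamma(R)=y$. By \eqref{eq:small}, this curve has length $\cO(R^{-\delta})$. It therefore stays in a compact neighborhood of $y$ in $X$ and converges to some $\gamma_\infty\in X$. The quantity $H_r(\gamma(r))$ is constant in $r$, and it tends to $\gamma_\infty$ by \eqref{eq:small}. Thus
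\begin{equation}\label{eq:return}
\zeta(\tau)=H_R(y)\in X
\end{equation}
for all large $R$, uniformly for $a$ in a compact set.

\smallskip
\emph{Step 3: the layer at $t=\tau$.} Work in the chart, where \eqref{eq:symbol} still holds on compact subsets. Let $\Gamma_\alpha(t,y,\xi)$, for $y\in X$, be the $\perp$-component of $G_\alpha$. It is analytic on $\R\times X\times\R$.

Suppose that not all $\Gamma_\alpha$ vanish identically. Let $\ell\ge0$ be the least integer such that $\partial_t^\ell\Gamma_\alpha(\tau,\cdot,\cdot)\not\equiv0$ for some $\alpha$. Taylor's formula with integral remainder gives
\[
\Gamma_\alpha(t,y,\xi)=(\tau-t)^\ell\,\Psi_\alpha(t,y,\xi).
\]
The functions $\Psi_\alpha$ satisfy \eqref{eq:symbol}, and at least one $\Psi_\alpha(\tau,\cdot,\cdot)$ is not identically zero.

Fix $y\in X$ and a bounded open interval of values of $a$. For large $R$, the curve $\zeta$ stays in the chart. Identifying $\zeta^\parallel$ with a point of $X$, we have
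\[
\dot\zeta^\perp=\sum_\alpha\Gamma_\alpha(t,\zeta^\parallel,\xi_\alpha)+\Lambda\zeta^\perp,
\]
where
\[
\Lambda=\sum_\alpha\int_0^1\partial_{y^\perp}G_\alpha^\perp\big(t,(\zeta^\parallel,r\zeta^\perp),\xi_\alpha\big)\,dr.
\]
Let $P$ solve $\dot P=-P\Lambda$ with $P(0)=\idty$. By \eqref{eq:return}, $\zeta^\perp(0)=\zeta^\perp(\tau)=0$. Integrating the derivative of $P\zeta^\perp$ gives
\begin{equation}\label{eq:integral}
\int_0^\tau(\tau-t)^\ell P(t)\sum_\alpha\Psi_\alpha\big(t,\zeta^\parallel(t),\xi_\alpha(t)\big)\,dt=0.
\end{equation}

The activations may saturate slowly, so this integral need not concentrate near $t=\tau$. We make it concentrate by differentiating $\ell+1$ times in $a$.

The pair $\eta=(\zeta,P)$ solves an equation $\dot\eta=\mathcal Z(t,\eta,a,R)$ whose initial value does not depend on $a$. Each $\xi_\alpha$ is affine in $a$ with bounded slope. So \eqref{eq:symbol} gives
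\[
|\partial_\eta^\mu\partial_a^\nu\mathcal Z|\le C_{\mu,\nu}\,\omega(t)^{-\nu-\delta}
\]
on a fixed neighborhood of $\eta(0)$. In particular $|\eta(t)-\eta(0)|\le CR^{-\delta}$. We claim that
\begin{equation}\label{eq:derivs}
|\partial_a^\nu\eta(t)|\le C_\nu R^{-\delta}\omega(t)^{-\nu}\qquad\forall\nu\ge1.
\end{equation}
Assume this for all lower positive orders. The chain rule then gives
\[
\frac d{dt}\partial_a^\nu\eta=(\partial_\eta\mathcal Z)\,\partial_a^\nu\eta+\cO(\omega^{-\nu-\delta}).
\]
Since $\omega$ is decreasing,
\[
\int_0^t\omega(s)^{-\nu-\delta}ds\le\omega(t)^{-\nu}\int_0^\tau\omega(s)^{-\delta}ds.
\]
Gronwall's lemma now proves \eqref{eq:derivs}.

Apply $\partial_a^{\ell+1}$ to $P\sum_\alpha\Psi_\alpha(t,\zeta^\parallel,\xi_\alpha)$. By \eqref{eq:symbol} and \eqref{eq:derivs}, every term in which a derivative falls on $\eta$ is $\cO(R^{-\delta}\omega^{-\ell-1-\delta})$. The remaining term is
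\[
P\sum_\alpha(\partial_a\xi_\alpha)^{\ell+1}\partial_\xi^{\ell+1}\Psi_\alpha(t,\zeta^\parallel,\xi_\alpha)=\cO(\omega^{-\ell-1-\delta}).
\]
Differentiate \eqref{eq:integral} in this way, multiply by $R^{\ell+1}$, and substitute $s=R(\tau-t)$. The integrand is then dominated by $Cs^\ell(1+s)^{-\ell-1-\delta}$, which is integrable on $(0,\infty)$.

Put $\lambda_\alpha=e^{-\alpha\tau}\kappa_\alpha(\tau)>0$. For fixed $s$, as $R\to\infty$, we have $\eta\to(y,\idty)$, $\xi_\alpha\to\lambda_\alpha a+s$ and $\partial_a\xi_\alpha\to\lambda_\alpha$. Dominated convergence yields
\[
\sum_\alpha\lambda_\alpha^{\ell+1}\int_0^\infty s^\ell\,\partial_\xi^{\ell+1}\Psi_\alpha(\tau,y,\lambda_\alpha a+s)\,ds=0.
\]
Integrate by parts. The terms at infinity vanish by \eqref{eq:symbol}, so each integral equals $(-1)^{\ell+1}\ell!\,\Psi_\alpha(\tau,y,\lambda_\alpha a)$. Therefore
\begin{equation}\label{eq:sum}
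\sum_\alpha\lambda_\alpha^{\ell+1}\Psi_\alpha(\tau,y,\lambda_\alpha a)=0\quad\forall y\in X,\ a\in\R.
\end{equation}

\smallskip
\emph{Step 4: separating the decay rates.} For $i\in S$, define on $\R^d$ the analytic function
\[
\theta_i(y)=\frac{[\phi_\tau^+(y)]_i}{\lambda_{\alpha_i}b_i}.
\]
By \eqref{eq:G}, each component of $\partial_a[\Psi_\alpha(\tau,y,\lambda_\alpha a)]$ is a finite sum of terms
\[
c(y)\,f_i^{(\nu)}\big(\lambda_\alpha b_i(\theta_i(y)+a)\big),
\]
where $c$ is analytic on $X$, $\nu\ge1$, $i\in S$ and $\alpha_i=\alpha$. These derivatives of $f_i$ are integrable. So Lemma~\ref{lem:separate} applies to the $a$-derivative of \eqref{eq:sum}, with $Q=X$.

We check that nodes with different decay rates have inequivalent phases. Choose $u$ with $Bu=b$. Since $\phi_\tau^+(y)-e^{-\tau D}y$ is bounded on $\R^d$,
\[
\theta_i\big(E_j(0,\dots,0,su)\big)=s\,\frac{\int_0^{t_j-t_{j-1}}e^{-\alpha_ir}dr}{\int_0^\tau e^{\alpha_ir}dr}+\cO(1)
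\]
as $s\to\infty$. The quotient is strictly decreasing in $\alpha_i$. If $\alpha_i\ne\alpha_l$, the analytic function $(\theta_i-\theta_l)\circ E_j$ is thus nonconstant on $\R^{kj}$, and hence on $\Omega$. So $\theta_i-\theta_l$ is nonconstant on $X$.

Each class in Lemma~\ref{lem:separate} therefore involves a single decay rate. It follows that $\partial_\xi\Psi_\alpha(\tau,\cdot,\cdot)\equiv0$ for each $\alpha$. Since $\Psi_\alpha\to0$ as $\xi\to+\infty$, every $\Psi_\alpha(\tau,\cdot,\cdot)$ vanishes. This contradicts the choice of $\ell$. Hence $\Gamma_\alpha\equiv0$ for all $\alpha$.

\smallskip
\emph{Step 5: the invariant manifold.} Put $X_t=\phi_t^+(X)$ and
\[
M=\{(t,x)\mid t\in\R,\ x\in X_t\}.
\]
This is a connected analytic submanifold, it is tangent to $(1,N^+)$, and it satisfies (ii). Taking $\xi=1$ in \eqref{eq:G}, we have shown that
\begin{equation}\label{eq:each}
W\Pi_\alpha\,g(x+b)\in T_xX_t\qquad\forall(t,x)\in M
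\end{equation}
for every $\alpha$.

The objects $f^+$, $g$ and $M$ depend on $b$ only through the signs of its entries. So, with these objects fixed, \eqref{eq:each} holds for all $b$ in a nonempty open subset of $\im B$. By analyticity it holds for all $b\in\im B$.

Finally, any $v\in V_0$ has the form $\sum_\alpha\Pi_\alpha b^\alpha$ with $b^\alpha\in\im B$, and it is supported on $S$. Since $g$ acts coordinatewise,
\[
-Dx+Wf(x+v)=N^+(x)+\sum_\alpha W\Pi_\alpha\,g(x+b^\alpha).
\]
Together with \eqref{eq:each}, this proves (i).
\end{proof}

\end{document}
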